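\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathsf{Laplace}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\out}{out}

\title{\bfseries Differentially Private Kernel Density Estimation\\
by Midpoint Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the main theorem of [Liu, Hu, Reneau, Song, and Liu,
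2024] on differentially private (DP) kernel density estimation (KDE) with the
$\ell_1$ kernel. The task is to summarize $n$ private points
$X\subset[0,R]^d$ so that $\sum_{x\in X}\|x-y\|_1$ can later be estimated at
any $y\in\R^d$. For $\epsilon\in(0,1)$, their theorem provides an
$\epsilon$-DP summary with $O(nd)$ space and construction time, $O(d\log n)$
query time, and expected error $O(\epsilon^{-1}Rd^{1.5}\log^{1.5}n)$.

Our proof keeps the space and construction time, and gives more in two
respects:
\begin{itemize}
\item The expected error is at most $15\,\epsilon^{-1}Rd^{1.5}$.
\item A query reads one stored number per coordinate and takes $O(d)$ time.
\end{itemize}
Earlier proofs store noisy counts and sums in a tree and assemble each answer
from them. We tabulate the answers themselves, by repeated bisection. Since
$t\mapsto|x-t|$ has a single corner, a data point affects the error of linear
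interpolation at only one midpoint per scale. Privacy is then one application
of the Laplace mechanism per coordinate, and accuracy is a one-line induction.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

We show that private $\ell_1$ kernel density queries can be answered from a
lookup table with a very short analysis. Throughout, $X=(x_1,\dots,x_n)$ is a
private list of points in $[0,R]^d$, and $n$, $d$ and $R$ are public.

\begin{problem}[DP $\ell_1$ KDE Query]\label{prob:kde}
Publish, with $\epsilon$-differential privacy, a data structure from which
anyone can compute an estimate $A$ of $A':=\sum_{k=1}^n\|x_k-y\|_1$ for any
$y\in\R^d$. The error at a fixed query $y$ is $\E[|A-A'|]$, averaged over the
randomness of the construction.
\end{problem}

The published object is itself private, so queries consume no further privacy
budget. Huang and Roth \cite{hr14} solved Problem~\ref{prob:kde} with error
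polynomial in $n$. Backurs, Lin, Mahabadi, Silwal, and Tarnawski \cite{blm24}
made the dependence on $n$ polylogarithmic, at the price of a relative error
$\alpha$. Liu, Hu, Reneau, Song, and Liu \cite{lhr24} then removed the relative
error. Their main theorem (Theorem~1.1 there, stated formally as Theorem~3.2)
is the second row of Table~\ref{tab:comparison}. We reprove it in the following
stronger form.

\begin{theorem}[Informal Version of Theorem~\ref{thm:formal}]\label{thm:informal}
For every $\epsilon\in(0,1)$, Problem~\ref{prob:kde} has an $\epsilon$-DP
solution of size $O(nd)$ such that:
\begin{itemize}
\item \textsc{Init}$(X,\epsilon)$ runs in $O(nd)$ time.
\item \textsc{Query}$(y)$ runs in $O(d)$ time, and
$\E[|A-A'|]\le 15\,\epsilon^{-1}Rd^{1.5}$ for every $y\in\R^d$.
\end{itemize}
\end{theorem}

The proof rests on one observation (Lemma~\ref{lem:key}). Predict the value of
$t\mapsto|x-t|$ at the midpoint of an interval by averaging its values at the
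two ends. The prediction is exact unless $x$ lies inside the interval, and then
it is off by at most half the length. The prediction errors over all dyadic
intervals therefore have small sensitivity, and together with the two endpoint
values they determine the function on the grid.

Two ingredients are borrowed. Our noise is L\'evy's midpoint construction of
Brownian motion with Laplace variables in place of Gaussians, a device that
Boedihardjo, Strohmer, and Vershynin \cite{bsv22} used to privatize measures.
Noise that decays geometrically across scales was used for sums of distances by
Hillebrand, Manurangsi, Suppakitpaisarn, and Vajanopath \cite{hmsv25}, and a
fixed-query bound without logarithms can also be read off from their tree
algorithm. Our contribution is the simpler construction and proof.

\paragraph{Related Work.}
Appendix~\ref{sec:related} gives further credits and comparisons.

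\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the privacy tools, describes the earlier
proofs, and outlines ours. Section~\ref{sec:ds} contains the whole proof, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:lower}, which the
proof does not use, shows that the error is optimal up to a constant factor
when $d\ge 8$ and $n\ge d/\epsilon$.

\begin{table}[!ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
\bf Reference & \bf Ratio & \bf Additive Error & \bf Query Time &
\bf Init Time, Space\\ \hline
\cite{blm24} & $1+\alpha$ & $\alpha^{-0.5}\epsilon^{-1}Rd^{1.5}\log^{1.5}n$ &
$\alpha^{-1}d\log^2 n$ & $nd$\\ \hline
\cite{lhr24} & $1$ & $\epsilon^{-1}Rd^{1.5}\log^{1.5}n$ & $d\log n$ & $nd$\\ \hline
Theorem~\ref{thm:informal} & $1$ & $\epsilon^{-1}Rd^{1.5}$ & $d$ & $nd$\\ \hline
\end{tabular}
\caption{Bounds for Problem~\ref{prob:kde}, up to constant factors, for
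$\epsilon\in(0,1)$ and $n\ge2$. The first row is as reported in \cite{lhr24}.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
Write $[d]=\{1,\dots,d\}$. The distribution $\Lap(\lambda)$ has density
$e^{-|z|/\lambda}/(2\lambda)$, mean $0$ and variance $2\lambda^2$. As in
\cite{lhr24}, running times count real arithmetic, rounding, array accesses and
Laplace samples at unit cost.

\subsection{Differential Privacy}

Two datasets of size $n$ are \emph{neighbors} if one is obtained from the other
by replacing one point.

\begin{definition}[Pure Differential Privacy \cite{dmns06}]\label{def:dp}
A randomized algorithm $M$ is $\epsilon$-DP if
$\Pr[M(X)\in E]\le e^{\epsilon}\Pr[M(X')\in E]$ for all neighbors $X,X'$ and
all measurable sets $E$.
\end{definition}

The proof uses only the following textbook facts about privacy.

\begin{fact}[{\cite{dmns06}; see \cite[Chapters 2 and 3]{dr14}}]\label{fact:dp}
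\leavevmode
\begin{enumerate}
\item[(a)] \emph{Laplace mechanism.} Suppose a vector $q(X)$ satisfies
$\|q(X)-q(X')\|_1\le s$ for all neighbors $X,X'$. Then adding independent
$\Lap(s/\epsilon)$ noise to its entries is $\epsilon$-DP.
\item[(b)] \emph{Post-processing.} Anything computed from an $\epsilon$-DP
output, without further access to the data, is $\epsilon$-DP.
\item[(c)] \emph{Composition.} The joint output of $d$ independently run
$(\epsilon/d)$-DP algorithms is $\epsilon$-DP.
\end{enumerate}
\end{fact}

\subsection{The Earlier DP Data Structure: A Tree of Counts and Sums}
\label{sec:earlier}

The $\ell_1$ distance is a sum over coordinates, so the problem is essentially
one-dimensional. On the line, \cite{lhr24} argue as follows.
\begin{enumerate}
\item They express $\sum_k|x_k-y|$ through four statistics: the number and the
sum of the points on each side of $y$.
\item They store a count and a sum at every node of a binary tree. The two
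families get separate sensitivity bounds and separate noise levels.
\item They recover the four statistics from the siblings of the nodes on the
root-to-leaf path of $y$.
\item They bound the noise from the sums, the noise from the counts (which is
multiplied by $y$), and the loss from the leaf containing $y$.
\end{enumerate}
The algorithm of \cite{hmsv25} also stores two statistics per node and sums over
siblings. It additionally recenters the sum in each node and reweights the
levels.

\subsection{High-Level Overview of Our DP Data Structure}

We publish a noisy table $G$ of the function $F(t)=\sum_k|x_k-t|$ on a grid. We
fill in the two endpoints, then the midpoint, then the quarter points, and so
on. Each new entry is the average of the two existing entries around it, plus
the correction that $F$ itself needs at that point, plus fresh noise.
\begin{itemize}
\item \textbf{Query Time.} The answer is an entry of the table.
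\item \textbf{Error Bound.} Averaging does not increase the largest variance,
so each scale adds only the variance of its fresh noise.
\item \textbf{Sensitivity and DP Guarantee.} One data point contributes at most
$h$ to all corrections at spacing $h$ together. With noise proportional to
$\sqrt h$, both the privacy cost and the variance are geometric series.
\end{itemize}

\section{A Simpler Differentially Private Data Structure}\label{sec:ds}

Let $N$ be the power of two with $n\le N<2n$, and let $V=\{0,1,\dots,N\}$.
Until Section~\ref{sec:highdim}, the data points and queries are elements of $V$.

\subsection{Key Observation and Data Structure in One Dimension}

For $0<t<N$, let the \emph{scale} $h_t$ be the largest power of two dividing
$t$. Put $h_0=h_N=N$. For $0<t<N$, the points $t\pm h_t$ are multiples of $2h_t$
in $V$, so
\begin{equation}\label{eq:parents}
t-h_t \text{ and } t+h_t \text{ both have scale at least } 2h_t.
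\end{equation}
For $f:V\to\R$, define the \emph{prediction} $Pf$ and the \emph{correction}
$\Delta f$, both linear in $f$, by
\[
Pf(t):=\begin{cases}
\frac12\big(f(t-h_t)+f(t+h_t)\big) & \text{if } 0<t<N,\\
0 & \text{if } t\in\{0,N\},
\end{cases}
\qquad\quad \Delta f:=f-Pf.
\]

\begin{lemma}[Key Observation]\label{lem:key}
Let $x\in V$ and $f_x(t):=|x-t|$. For every scale $h\in\{1,2,4,\dots,N\}$,
\[
\sum_{t\,:\,h_t=h}|\Delta f_x(t)|\le h.
\]
\end{lemma}

\begin{proof}
For $h=N$ the sum is $x+(N-x)=N$. Let $h<N$. The function $f_x$ is affine on
each side of $x$, so the term for $t$ vanishes unless $x\in(t-h,t+h)$. These
intervals are disjoint, because $t$ ranges over odd multiples of $h$. Hence at
most one term is nonzero, and it is at most $h$ because $f_x$ is $1$-Lipschitz.
\end{proof}

Algorithm~\ref{alg:table} builds the table. By \eqref{eq:parents}, the entries
needed for $PG(t)$ are filled in before $G(t)$.

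\begin{algorithm}[!ht]
\caption{One Dimensional Midpoint Table}\label{alg:table}
\begin{algorithmic}[1]
\Procedure{Table}{$x_1,\dots,x_n\in V$; $\epsilon$}
\State compute $F(t)=\sum_{k=1}^n|x_k-t|$ for all $t\in V$
\For{$h=N,N/2,\dots,1$ and each $t\in V$ of scale $h$}
\State draw an independent $Z_t\sim\Lap(\lambda)$, where
$\lambda=7\sqrt N/\epsilon$
\State $G(t)\gets PG(t)+\Delta F(t)+\sqrt{h_t}\,Z_t$
\EndFor
\State \Return $G$ \Comment{Everything else is discarded}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Time Complexity}

\begin{lemma}[Init Time]\label{lem:time}
Algorithm~\ref{alg:table} uses $O(n)$ time and space.
\end{lemma}

\begin{proof}
We have $F(0)=\sum_kx_k$ and $F(t+1)=F(t)+2\,|\{k:x_k\le t\}|-n$, so one pass
over the histogram of the data gives $F$. Each of the $N+1\le 2n$ entries of $G$
then costs $O(1)$.
\end{proof}

\subsection{Privacy Guarantees}

\begin{lemma}[Differential Privacy]\label{lem:privacy}
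Algorithm~\ref{alg:table} is $\epsilon$-DP.
\end{lemma}

\begin{proof}
Let $q_t:=\Delta F(t)/\sqrt{h_t}$. Then $G(t)=PG(t)+\sqrt{h_t}\,(q_t+Z_t)$, so
$G$ is a function of the vector $q+Z$ alone. Since
$\Delta F=\sum_k\Delta f_{x_k}$, the vector $q$ is a sum of one vector per data
point. By Lemma~\ref{lem:key}, each of these has $\ell_1$ norm at most
\[
\sum_{h=1,2,4,\dots,N}\frac{h}{\sqrt h}\;\le\;\frac{\sqrt N}{1-2^{-1/2}}
\;<\;3.5\sqrt N .
\]
Replacing a point therefore moves $q$ by at most $7\sqrt N=\lambda\epsilon$ in
$\ell_1$. Now apply Fact~\ref{fact:dp}(a) and (b).
\end{proof}

\subsection{Error Guarantee}

\begin{lemma}[Error Guarantee]\label{lem:error}
For every $t\in V$, we have $\E[G(t)]=F(t)$ and $\Var[G(t)]\le(14N/\epsilon)^2$.
\end{lemma}

\begin{proof}
The error $W:=G-F$ satisfies $W(t)=PW(t)+\sqrt{h_t}\,Z_t$. We show, by induction
from large scales to small ones, that
\[
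\E[W(t)]=0\qquad\text{and}\qquad \E[W(t)^2]\le 2\lambda^2(2N-h_t).
\]
Both hold at the endpoints, where $W(t)=\sqrt N Z_t$. At any other $t$, the
variable $PW(t)$ is the average of two earlier errors, so it has mean zero and
is independent of $Z_t$. Thus $\E[W(t)]=0$. Using
$(\frac{a+b}2)^2\le\frac{a^2+b^2}2$ and \eqref{eq:parents},
\[
\E[W(t)^2]=\E[(PW(t))^2]+2\lambda^2h_t
\le 2\lambda^2(2N-2h_t)+2\lambda^2h_t
=2\lambda^2(2N-h_t).
\]
This closes the induction, and $4N\lambda^2=(14N/\epsilon)^2$.
\end{proof}

\begin{remark}[Comparison with Prior Work]
The dyadic scales are all that remains of the tree in
Section~\ref{sec:earlier}. The stored quantity is the answer, so there is no
left--right identity, no second statistic and no sum over siblings to analyze.
\end{remark}

\subsection{High Dimensional \texorpdfstring{$\ell_1$}{l1} Distance Query}
\label{sec:highdim}

It remains to round to the grid and add up the coordinates, as in
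\cite[Section~4]{blm24}. For $z\in\R$, let $r(z)$ be the point of $V$ nearest to
$Nz/R$, with ties rounded down. Let $\out(z)$ be the distance from $z$ to
$[0,R]$.

\begin{algorithm}[!ht]
\caption{High Dimensional Midpoint Table}\label{alg:highdim}
\begin{algorithmic}[1]
\Procedure{Init}{$X,\epsilon$}
\State for each $i\in[d]$ independently, store
$G_i\gets\textsc{Table}\big(r(x_{1,i}),\dots,r(x_{n,i});\,\epsilon/d\big)$
\EndProcedure
\Procedure{Query}{$y\in\R^d$}
\State \Return $A=\sum_{i=1}^d\big(\frac RN\,G_i(r(y_i))+n\cdot\out(y_i)\big)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal Version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $\epsilon>0$, and let $X$ consist of $n$ points of $[0,R]^d$. The data
structure of Algorithm~\ref{alg:highdim} is $\epsilon$-DP and uses $O(nd)$
space. Moreover:
\begin{itemize}
\item \textsc{Init}$(X,\epsilon)$ runs in $O(nd)$ time.
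\item For every $y\in\R^d$, \textsc{Query}$(y)$ runs in $O(d)$ time, and its
output satisfies
\[
\E[|A-A'|]\le Rd+14\,\epsilon^{-1}Rd^{1.5},
\qquad\text{where } A'=\sum_{k=1}^n\|x_k-y\|_1 .
\]
\end{itemize}
For $\epsilon\le1$, the right-hand side is at most $15\,\epsilon^{-1}Rd^{1.5}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:time} gives the space and construction time, and a query reads
$d$ entries. Privacy follows from Lemma~\ref{lem:privacy} and
Fact~\ref{fact:dp}(c).

For the error, take $x\in[0,R]$ and $z\in\R$. Moving $z$ to the nearest point of
$[0,R]$ lowers $|x-z|$ by exactly $\out(z)$. Rounding to multiples of $R/N$ then
moves each of the two points by at most $R/(2N)$. Hence
$\frac RN|r(x)-r(z)|+\out(z)$ is within $R/N$ of $|x-z|$. Sum this over the $nd$
pairs $(x,z)=(x_{k,i},y_i)$. The tables are unbiased by Lemma~\ref{lem:error},
so
\[
|\E[A]-A'|\le ndR/N\le Rd .
\]
The tables are also independent, so Lemma~\ref{lem:error} with parameter
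$\epsilon/d$ gives
\[
\Var[A]\le d\cdot(R/N)^2\cdot(14Nd/\epsilon)^2=(14\,\epsilon^{-1}Rd^{1.5})^2 .
\]
Finally, $\E[|A-A'|]\le|\E[A]-A'|+\sqrt{\Var[A]}$ by the triangle and
Cauchy--Schwarz inequalities.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the main theorem of \cite{lhr24} from the fact that $|x-t|$ is
$1$-Lipschitz in $t$ and has one corner (Lemma~\ref{lem:key}). Perturbing the
midpoint corrections of the answer function gives privacy
(Lemma~\ref{lem:privacy}) and accuracy (Lemma~\ref{lem:error}) in a few lines
each. The same argument removes the logarithmic factors from the error and the
query time (Theorem~\ref{thm:formal}).

\clearpage
\appendix
\part*{Appendix}

\section{Related Work}\label{sec:related}

\textbf{Private Distance Queries.}
Splitting $\ell_1$ queries by coordinate, and treating each coordinate as a
convex Lipschitz function to be released, go back to \cite{hr14}. Our handling
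of rounding, of queries outside the box, and of variances across coordinates
follows \cite{blm24}. The closest work after \cite{lhr24} is
\cite[Theorem~3.1]{hmsv25}. For data in $\{1,\dots,m\}$, it releases all $m$ sums
$\sum_k|x_k-j|$ with expected \emph{maximum} error $O(\epsilon^{-1}m\log m)$.
Its level weights $\kappa\in(1,2)$ play the role of our factor $\sqrt{h_t}$,
which corresponds to $\kappa=\sqrt2$.

\medskip\noindent
\textbf{Multiscale Noise.}
Dyadic decompositions are standard in differential privacy. Examples are the
binary tree mechanism \cite{dnpr10,css11}, the Haar wavelet mechanism
\cite{xwg10}, and geometric budgets across tree levels \cite{cps12}. Our
corrections $\Delta F(t)$ are the classical Faber--Schauder coefficients of $F$.
The superregular random walk of \cite[Section~3]{bsv22} is a Faber--Schauder
series with identically distributed Laplace coefficients. It perturbs a
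distribution function and has variance $O(\log^3n)$. A step function can have
corrections of the same size at every scale, whereas those of $|x-t|$ shrink
with the scale. This is why no logarithm appears here.

\medskip\noindent
\textbf{Private Function Release.}
Adding Laplace noise to the coefficients of a function in a basis is a familiar
template; see \cite{ar17}, and \cite{lr24} for unequal noise levels.
Algorithm~\ref{alg:table} is also an instance of the matrix mechanism
\cite{lhrmm10}. Our proof uses no result from the works cited in this appendix.

\section{Limitations and Future Work}

\paragraph{Limitations.}
Like the theorem of \cite{lhr24}, ours bounds the expected error at each fixed
query, and not the maximum over all queries. It assumes exact real arithmetic.
We do not revisit the $\ell_2$ and $\ell_p^p$ extensions in the appendices of
\cite{lhr24}, and we report no experiments.

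\paragraph{Future Work.}
The privacy and variance bounds depend on the kernel only through
Lemma~\ref{lem:key}. It would be useful to identify other kernels that satisfy
such a bound and can also be tabulated in linear time.

\section{Basic Facts}

These two facts are needed only in Appendix~\ref{sec:lower}. In both, $y$ is
uniform on $\{\pm1\}^d$.

\begin{fact}[Khintchine's Inequality \cite{sza76}]\label{fact:khintchine}
For every $w\in\R^d$, $\E_y[|\langle w,y\rangle|]\ge\|w\|_2/\sqrt2$.
\end{fact}

\begin{fact}[Hoeffding's Inequality \cite{hoe63}]\label{fact:hoeffding}
For $v\in\{\pm1\}^d$ and $a>0$, the probability that $y$ differs from $v$ in at
most $(\frac12-a)d$ coordinates is at most $e^{-2a^2d}$.
\end{fact}

\section{A Matching Lower Bound}\label{sec:lower}

A lower bound of $\widetilde\Omega(Rd/\epsilon)$ on the additive error appears
in \cite{blm24}. The packing method of Hardt and Talwar \cite{ht10} gives the
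order of Theorem~\ref{thm:informal}.

\begin{theorem}[Optimality of the Error]
Let $d\ge8$, $\epsilon\in(0,1]$ and $m=\min\{n,\lfloor d/(8\epsilon)\rfloor\}$.
For every $\epsilon$-DP solution of Problem~\ref{prob:kde}, there are a dataset
and a query in $[0,R]^d$ with $\E[|A-A'|]>Rm\sqrt d/16$. If $n\ge d/\epsilon$,
this bound is at least $\epsilon^{-1}Rd^{1.5}/256$.
\end{theorem}

\begin{proof}
Translate and rescale the box to $[-1,1]^d$. Suppose that the expected error is
always at most $\beta:=m\sqrt d/8$. For $u\in\{\pm1\}^d$, let $X_u$ consist of
$m$ copies of $u$ and $n-m$ copies of $0$. Its true answer at $y\in\{\pm1\}^d$
is $nd-m\langle u,y\rangle$. From the estimates $A(y)$, form the set
\[
S:=\big\{v\in\{\pm1\}^d:\
\E_y\big[\,|A(y)-nd+m\langle v,y\rangle|\,\big]\le2\beta\big\},
\]
where $y$ is uniform on $\{\pm1\}^d$. This set is $\epsilon$-DP by
Fact~\ref{fact:dp}(b).

\textbf{Part I: $S$ is large on average.}
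On input $X_u$, Markov's inequality gives $\Pr[u\in S]\ge\frac12$. The all-zero
dataset is $m$ replacements away from every $X_u$. Applying
Definition~\ref{def:dp} $m$ times, we get $\Pr[u\in S]\ge\frac12e^{-\epsilon m}$
on that dataset, for every $u$. Hence $\E[|S|]\ge\frac12\,2^de^{-d/8}$ there.

\textbf{Part II: $S$ is always small.}
If $v,v'\in S$ differ in $j$ coordinates, the triangle inequality and
Fact~\ref{fact:khintchine} give
$4\beta\ge m\,\E_y[|\langle v-v',y\rangle|]\ge m\sqrt{2j}$. So $j\le d/8$, and
Fact~\ref{fact:hoeffding} with $a=3/8$ gives $|S|\le2^de^{-9d/32}$.

Together the two parts force $e^{5d/32}\le2$, which is false for $d\ge8$. The
last claim holds because $\lfloor d/(8\epsilon)\rfloor\ge d/(16\epsilon)$.
\end{proof}

\begin{thebibliography}{DMNS06}

\bibitem[AR17]{ar17}
F.~Ald\`a and B.~I.~P. Rubinstein.
The Bernstein mechanism: Function release under differential privacy.
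In \emph{AAAI}, 2017.

\bibitem[BLM$^+$24]{blm24}
A.~Backurs, Z.~Lin, S.~Mahabadi, S.~Silwal, and J.~Tarnawski.
Efficiently computing similarities to private datasets.
In \emph{ICLR}, 2024. arXiv:2403.08917.

\bibitem[BSV22]{bsv22}
M.~Boedihardjo, T.~Strohmer, and R.~Vershynin.
Private measures, random walks, and synthetic data.
arXiv:2204.09167, 2022.

\bibitem[CPS$^+$12]{cps12}
G.~Cormode, C.~Procopiuc, D.~Srivastava, E.~Shen, and T.~Yu.
Differentially private spatial decompositions.
In \emph{ICDE}, 2012.

\bibitem[CSS11]{css11}
T.-H.~H. Chan, E.~Shi, and D.~Song.
Private and continual release of statistics.
\emph{ACM Transactions on Information and System Security}, 14(3), 2011.

\bibitem[DMNS06]{dmns06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DNPR10]{dnpr10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum.
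Differential privacy under continual observation.
In \emph{STOC}, 2010.

\bibitem[DR14]{dr14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[HMSV25]{hmsv25}
Q.~Hillebrand, P.~Manurangsi, V.~Suppakitpaisarn, and P.~Vajanopath.
Improved differentially private algorithms for rank aggregation.
arXiv:2511.11319, 2025.

\bibitem[Hoe63]{hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[HR14]{hr14}
Z.~Huang and A.~Roth.
Exploiting metric structure for efficient private query release.
In \emph{SODA}, 2014. arXiv:1211.7302.

\bibitem[HT10]{ht10}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
In \emph{STOC}, 2010.

\bibitem[LHR$^+$10]{lhrmm10}
C.~Li, M.~Hay, V.~Rastogi, G.~Miklau, and A.~McGregor.
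Optimizing linear counting queries under differential privacy.
In \emph{PODS}, 2010.

\bibitem[LHR$^+$24]{lhr24}
E.~Liu, J.~Y.-C. Hu, A.~Reneau, Z.~Song, and H.~Liu.
Differentially private kernel density estimation.
arXiv:2409.01688, 2024. Version of March 23, 2025.

\bibitem[LR24]{lr24}
H.~Lin and M.~Reimherr.
Pure differential privacy for functional summaries with a Laplace-like process.
\emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Sza76]{sza76}
S.~J. Szarek.
On the best constants in the Khinchin inequality.
\emph{Studia Mathematica}, 58:197--208, 1976.

\bibitem[XWG10]{xwg10}
X.~Xiao, G.~Wang, and J.~Gehrke.
Differential privacy via wavelet transforms.
In \emph{ICDE}, 2010. arXiv:0909.5530.

\end{thebibliography}

\end{document}
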